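# On Variance Formulae for Markov Chain CLTs Without Reversibility

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: 60J05, 60F05.
Keywords: Markov chains, central limit theorems, asymptotic variance, Markov type, sector condition

**Abstract.** We determine the stationary, $\phi$-irreducible, aperiodic Markov chains on which every square-integrable function with a $\sqrt n$-CLT has its CLT variance given by the limit of $n^{-1}\mathbf{Var}(S_n)$ and by the sum of the autocovariances. They are exactly the chains satisfying a Markov type inequality. This inequality is equivalent to the sector condition for normal transition operators, and is strictly weaker in general. Under it, a square-integrable function with a $\sqrt n$-CLT has partial sums of variance $O(n(\log n)^\alpha)$ along the additive reversibilisation of the chain, for some $\alpha<2$. We construct examples showing that no single $\alpha<2$ works for all such chains.

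## 1 Introduction

Error bars for Markov chain Monte Carlo rely on a central limit theorem (CLT) and on a formula for its variance $\sigma^2$. The usual formulae are the limit $A$ of the normalised variances of the partial sums, the sum $B$ of the autocovariances, and a spectral integral $C$.

For reversible ergodic chains and square-integrable functions, the picture is complete. Häggström and Rosenthal [13] showed that $A$, $B$ and $C$ exist and agree in $[0,\infty]$. Kipnis and Varadhan [16] showed that a CLT holds, with this variance, when the common value is finite. Brown, Rosenthal and Zhou [5] recently proved the converse, while settling the problems posed in [13]. Both [13] and [5] also give non-reversible chains for which parts of this picture fail.

This paper asks exactly how far reversibility can be weakened. The standard substitute is the sector condition of Varadhan [19]. We show that the necessary and sufficient condition is a different one, namely the inequality behind Ball's notion of Markov type [3].

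Section 3 gives this characterisation, and treats $C$ for normal operators. Section 4 gives an upper and a lower bound on how much a chain satisfying the inequality can gain from being non-reversible. Section 5 lists some questions, and Sections 6 and 7 contain the main proofs.

## 2 Notation and Background

Let $\{X_n\}$ be a stationary Markov chain on a Polish space, with kernel $P$ and stationary distribution $\pi$. As in [13], *ergodic* means $\phi$-irreducible and aperiodic. In that case the total variation distance $\tau_n$ between the law of $(X_0,X_n)$ and $\pi\otimes\pi$ tends to $0$ ([18], Theorem 4). Hence the chain is mixing, and $P^ng\to\pi(g)$ in $L^2(\pi)$ for all $g\in L^2(\pi)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, $P^*$ for the adjoint of $P$, and $L^2_0$ for the mean-zero functions in $L^2(\pi)$. Functions are real unless stated otherwise. Let $S_n=S_n(h)=\sum_{j=0}^{n-1}h(X_j)$. For $h\in L^2_0$, put $\gamma_k=\langle h,P^kh\rangle$ and
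$$A_n=n^{-1}\mathbf{Var}(S_n),\qquad B_n=\gamma_0+2\sum_{k=1}^n\gamma_k .$$
Their limits, when they exist, are $A$ and $B$. Since $A_n$ is the average of $B_0,\dots,B_{n-1}$, we have $A=B$ whenever $B$ exists. We say that $h$ *has a $\sqrt n$-CLT* if $n^{-1/2}S_n\Rightarrow\text{Normal}(0,\sigma^2)$ for some $\sigma^2=\sigma^2(h)\in[0,\infty)$.

For $g\in L^2(\pi)$, let
$$D_n(g)=\langle g,(I-P^n)g\rangle=\tfrac12\,\mathbf E\big[(g(X_n)-g(X_0))^2\big],$$
so that $D=D_1$ is the Dirichlet form. These forms are the same for $P$ and $P^*$. We have
$$2D_n(g)=\|(I-P^n)g\|^2+\big(\|g\|^2-\|P^ng\|^2\big), \tag{1}$$
and both terms on the right are non-negative. We say that $P$ satisfies the *Markov type inequality* if, for some $K\ge1$,
$$D_n(g)\le K\,n\,D(g)\qquad\text{for all } n\ge1,\ g\in L^2(\pi). \tag{M}$$

**Remark 1.** Reversible chains satisfy (M) with $K=1$, because $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$. This is Ball's observation [3] that Hilbert space has Markov type 2.

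**Remark 2.** Our results concern square-integrable $h$ and the $\sqrt n$ normalisation only. For $h\notin L^2(\pi)$, the limit $A$ can fail to exist even for reversible chains ([13], Remark 15).

A *coboundary* is a function $(I-P)g$ with $g\in L^2(\pi)$. Let $\Gamma$ be the law of $(X_0,X_1)$, let $d_g(x,y)=g(y)-Pg(x)$, and for $d\in L^2(\Gamma)$ let $M_n(d)=\sum_{j=0}^{n-1}d(X_j,X_{j+1})$. The martingale decomposition of Gordin and Lifšic [9] is
$$S_n\big((I-P)g\big)=M_n(d_g)+g(X_0)-g(X_n). \tag{2}$$
Here $\|M_n(d_g)\|^2=n\|d_g\|^2$, and $\|d_g\|^2=\|g\|^2-\|Pg\|^2\le2D(g)$.

## 3 When Do the Variance Expressions Apply?

For any ergodic chain, tightness of $n^{-1/2}S_n$ implies a $\sqrt n$-CLT ([6], Theorem II.3.1). Theorem 2.1 of [5] characterises the CLT by means of the Poisson equation. Neither result identifies $\sigma^2$ with $A$ or $B$. The following theorem says when that identification is valid.

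**Theorem 3.** *For an ergodic $P$, the following are equivalent.*

*(i) $P$ satisfies (M).*

*(ii) For every $h\in L^2_0$, the limit $A$ exists in $[0,\infty]$.*

*(iii) For every $h\in L^2_0$ with a $\sqrt n$-CLT, $\sup_nA_n<\infty$.*

*(iv) For every $h\in L^2_0$, the statements "$h$ has a $\sqrt n$-CLT", "$A$ exists and is finite" and "$B$ exists and is finite" are equivalent, and they imply $\sigma^2=A=B$.*

*Moreover, if (M) fails, then some $h\in L^2_0$ has a $\sqrt n$-CLT while $\liminf A_n<\limsup A_n=\infty$.*

Theorem 3 is proved in Section 6.

**Remark 4.** By (ii), the identity $A=B$ in Theorem 4 of [13] extends to no ergodic chain violating (M). Statement (iii) is the non-reversible form of Problem 6 of [13]. When (M) holds and $A=\infty$, we do not claim that $B$ exists.

The condition can be tested on specific algorithms:

**Example 5.** Let $p$ be a positive probability mass function on $\mathbf Z$ with $p(x+1)/p(x)\to1$ as $x\to+\infty$. Consider the lazy guided walk (cf. [12]) on $\mathbf Z\times\{-1,1\}$. It holds with probability $1/2$. Otherwise it moves from $(x,v)$ to $(x+v,v)$ with probability $\min\{1,p(x+v)/p(x)\}$, and to $(x,-v)$ if that move is rejected. This chain is ergodic, with $\pi(x,v)=p(x)/2$.

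Fix an integer $L\ge1$, take $g(x,v)=(2L-|x-m|)^+$, and let $m\to\infty$. Then $2D(g)\le(4L+1+o(1))\,p(m)$. From a state with $|x-m|\le L$, the chain travels at least $4L$ sites in $8L$ steps with probability at least $\frac12-o(1)$. Hence
$$2D_{8L}(g)\ge L^2(2L+1)\big(\tfrac12-o(1)\big)p(m).$$
So (M) would force $K\ge L/32$ for every $L$. For every such target, therefore, some $h\in L^2_0$ has a $\sqrt n$-CLT although neither $A$ nor $B$ exists. ∎

The *sector condition* requires that, for some $\kappa<\infty$,
$$|\langle k,(I-P)g\rangle|\le\kappa\sqrt{D(k)D(g)}\qquad\text{for all }k,g\in L^2(\pi). \tag{3}$$
The usual resolvent estimate (cf. [19], [17]) shows that Theorem 3 covers this case.

**Proposition 6.** *The sector condition implies (M).*

**Proof.** Solve $u/n+(I-P)u=(I-P)g$. Pairing with $u$ gives $\|u\|^2/n+D(u)\le\kappa\sqrt{D(u)D(g)}$. Hence both $D(u)$ and $\|u\|^2/n$ are at most $\kappa^2D(g)$. By (2),
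$$g(X_0)-g(X_n)=M_n(d_u)-M_n(d_g)+u(X_0)-u(X_n)+S_n(u)/n .$$
The right side has norm at most $\big(\sqrt2(\kappa+1)+3\kappa\big)\sqrt{nD(g)}$. ∎

Now suppose that $P$ is *normal*, i.e. $PP^*=P^*P$. Then $h\in L^2_0$ has a spectral measure $\mathcal E_h$ on the closed unit disc, with no atom at $1$ if $P$ is ergodic. The third variance expression becomes
$$C=C(h)=\int\frac{1-|z|^2}{|1-z|^2}\,\mathcal E_h(dz).$$
Gordin and Lifšic [10] obtained a CLT under the stronger condition $\int|1-z|^{-1}\mathcal E_h(dz)<\infty$. Deligiannidis, Peligrad and Utev [8] determined when $A$ is finite, and computed $A-C$. Cuny and Lin ([7], Proposition 3.4) showed that $\sigma^2=C$ if *every* function in $L^2_0$ has a CLT. Those works do not assume $\phi$-irreducibility. With that assumption there is an exact criterion, also proved in Section 6.

**Theorem 7.** *Let $P$ be ergodic and normal. Then $h\in L^2_0$ has a $\sqrt n$-CLT if and only if $C<\infty$, and in that case $\sigma^2=C$. Furthermore, $P$ satisfies (M) if and only if it satisfies the sector condition.*

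Thus $C$ can be correct when $A$ and $B$ are not. We show this with a construction that will be used again later.

**Example 8.** For $N\ge1$, let $P_N$ be a Markov kernel on a Polish space $\mathcal X_N$, with stationary distribution $\mu_N$. Put $\varepsilon_N=4^{-N}$. On the disjoint union of the $\mathcal X_N$ and one further point $o$, define
$$P(x,\cdot)=(1-\varepsilon_N)P_N(x,\cdot)+\varepsilon_N\delta_o\qquad(x\in\mathcal X_N),$$
$$P(o,\cdot)=\sum_N2^{-N}\varepsilon_N\mu_N+\Big(1-\sum_N2^{-N}\varepsilon_N\Big)\delta_o .$$
This chain is ergodic, with $\pi=\frac12\delta_o+\sum_N2^{-N-1}\mu_N$. The space $L^2(\pi)$ is the orthogonal sum of the following invariant subspaces:

- the functions constant on each $\mathcal X_N$, on which $P$ is self-adjoint;
- for each $N$, the mean-zero functions supported on $\mathcal X_N$, on which $P$ acts as $(1-\varepsilon_N)P_N$.

Take $P_N$ to be the cyclic shift on $N$ points. Then $P$ is normal, with eigenvalues $(1-\varepsilon_N)e^{2\pi i/N}$ for $N\ge2$. These approach $1$ tangentially, so (3) fails. By Theorems 3 and 7, some $h\in L^2_0$ has a $\sqrt n$-CLT with $\sigma^2=C$, while $A$ and $B$ do not exist. ∎

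## 4 How Much Can Be Gained from Non-Reversibility?

The additive reversibilisation $\bar P=(P+P^*)/2$ has the same Dirichlet form as $P$. Let $\bar A_n$ denote $A_n$ computed for $\bar P$, with the same $h$.

Under the sector condition, $\bar A_n$ is bounded whenever $h$ has a $\sqrt n$-CLT under $P$ (see Section 7). Under (M) it can be unbounded, but it must grow slowly:

**Theorem 9.** *Let $P$ be ergodic and satisfy (M). There are $\alpha<2$ and $c<\infty$, depending only on $K$, such that every $h\in L^2_0$ with a $\sqrt n$-CLT under $P$ satisfies*
$$\bar A_n\le c\,(\log n)^\alpha\,\big(\pi(h^2)+\sigma^2\big),\qquad n\ge2 .$$

Together with Theorem 3, this shows that a larger gain for one function breaks the variance formulae for some function.

**Corollary 10.** *Let $P$ be ergodic. Suppose that some $h\in L^2_0$ has a $\sqrt n$-CLT under $P$, and that $\limsup\bar A_n/(\log n)^2>0$. Then some function in $L^2_0$ has a $\sqrt n$-CLT under $P$ although neither $A$ nor $B$ exists for it.*

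The exponent $2$ in Corollary 10 is the best possible:

**Theorem 11.** *For every $\alpha\in(0,2)$ there are an ergodic $P$ satisfying (M), and an $h\in L^2_0$ with a $\sqrt n$-CLT under $P$, such that $\bar A_n\ge(\log n)^\alpha$ for all large $n$. In particular, (M) does not imply the sector condition.*

Theorems 9 and 11 are proved in Section 7.

## 5 Some Open Problems

Let $P$ be ergodic. Our arguments leave the following questions unanswered.

1. Under (M), does every $h\in L^2_0$ with a $\sqrt n$-CLT also satisfy the functional CLT?

2. What replaces (M) in Theorem 3 if only bounded $h$ are considered?

3. The proof of Theorem 9 gives $2-\alpha$ of order $1/K$. What is the best dependence on $K$?

## 6 Proofs of Theorems 3 and 7

In this section $P$ is ergodic. We first make the functions with a CLT into a Hilbert space. Let $\mathcal G$ be the closure of $\{((I-P)g,d_g):g\in L^2(\pi)\}$ in $L^2(\pi)\times L^2(\Gamma)$.

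**Lemma 12.** *If $(h,d)\in\mathcal G$, then $h$ has a $\sqrt n$-CLT with $\sigma^2=\|d\|^2$.*

**Proof.** Let $((I-P)g_j,d_{g_j})\to(h,d)$. By (1), $L=\sup_j2D(g_j)$ is finite. Comparing the laws of $(X_0,X_n)$ and $(X_0,X_m)$, and using Chebyshev's inequality, gives
$$\mathbf P\big(|g_j(X_0)-g_j(X_n)|>t\big)\le\tau_n+\tau_m+m^2L/t^2 .$$
By (2), $g_j(X_0)-g_j(X_n)\to S_n(h)-M_n(d)$ in $L^2$, so this limit obeys the same bound. Take $t=\epsilon\sqrt n$, let $n\to\infty$, and then let $m\to\infty$. This shows that $n^{-1/2}(S_n(h)-M_n(d))\to0$ in probability.

Finally, $M_n(d)$ is a martingale with stationary, ergodic, square-integrable increments. So $n^{-1/2}M_n(d)\Rightarrow\text{Normal}(0,\|d\|^2)$ by the martingale CLT [4]. ∎

The first half of the next proof uses the characteristic-function resolvent of [5]. The second half uses an averaging device as in [20].

**Lemma 13.** *If $h\in L^2_0$ has a $\sqrt n$-CLT, or if $\liminf A_n<\infty$, then $(h,d)\in\mathcal G$ for some $d$.*

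**Proof.** Since $\mathcal G$ is weakly closed, it suffices to find $g_j$ such that $(I-P)g_j\to h$ weakly and $\|d_{g_j}\|$ is bounded.

Suppose that $h$ has a CLT. Let $T$ be an independent geometric time on $\{1,2,\dots\}$ with mean $1/p$, and let $u_p(x)=\mathbf E[e^{i\sqrt p\,S_T}\mid X_0=x]$. As $p\to0$, $pT$ converges in law to a standard exponential variable. Hence $\pi(u_p)\to a:=(1+\sigma^2/2)^{-1}$.

The Markov property gives $u_p=e^{i\sqrt p\,h}\big(p+(1-p)Pu_p\big)$. Therefore $|u_p|^2\le p+|Pu_p|^2$, and
$$(I-P)u_p=(1-e^{-i\sqrt p\,h})u_p+p(1-Pu_p).$$
Since $|u_p|\le1$, dominated convergence gives $p^{-1/2}(I-P)u_p-ihu_p\to0$ in $L^2$. In particular, every weak limit point of $u_p$ is $P$-invariant, and so equals the constant $a$. As the $u_p$ are uniformly bounded, $hu_p\to ah$ weakly. Thus $g_p=\operatorname{Im}u_p/(a\sqrt p)$ satisfies $(I-P)g_p\to h$ weakly, and
$$\|d_{g_p}\|^2\le\frac{\|u_p\|^2-\|Pu_p\|^2}{a^2p}\le a^{-2}.$$

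Suppose instead that $\liminf A_n<\infty$. Let $V_j=\sum_{i=0}^{j-1}P^ih$. Then
$$\sum_{i=1}^nh(X_i)=PV_n(X_0)+\sum_{l=1}^nd_{V_{n-l+1}}(X_{l-1},X_l),$$
and the terms on the right are orthogonal. Hence $\sum_{j=1}^n\|d_{V_j}\|^2\le nA_n$. For $g_n=n^{-1}\sum_{j=1}^nV_j$, convexity gives $\|d_{g_n}\|^2\le A_n$. Also $(I-P)g_n=h-n^{-1}\sum_{j=1}^nP^jh\to h$, so a subsequence of the $g_n$ will do. ∎

By Lemma 12, $(0,d)\in\mathcal G$ forces $d=0$. So $(h,d)\mapsto h$ is a linear bijection from $\mathcal G$ onto the set $\mathcal H$ of functions in $L^2_0$ with a $\sqrt n$-CLT. This gives:

**Corollary 14.** *$\mathcal H$ is a Hilbert space under the norm $\|h\|_*^2=\|h\|^2+\sigma^2(h)$. The coboundaries are dense in $\mathcal H$, and $\|(I-P)g\|_*^2=2D(g)$. If $h\in L^2_0\setminus\mathcal H$, then $A=\infty$.*

To handle $B$ we need a bound on $R(z)=(I-zP)^{-1}$, acting on complex $L^2(\pi)$.

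**Lemma 15.** *Assume (M), and let $\delta=1/(3K)$. For $0<|\theta|\le\delta$, the operator $R(e^{i\theta})$ exists and has norm at most $6K/|\theta|$.*

**Proof.** Let $\varphi$ be a complex unit vector, and put $\epsilon=\|(I-e^{i\theta}P)\varphi\|$. Then $\|P^n\varphi-e^{-in\theta}\varphi\|\le n\epsilon$. Adding (M) for the real and imaginary parts of $\varphi$ gives
$$1-\cos n\theta-n\epsilon\le Kn\,(\theta^2/2+\epsilon).$$
Choose $n$ with $\pi/2\le n|\theta|\le2$, which is possible since $|\theta|\le1/3$. Dividing by $n$ gives $|\theta|/2\le2K\epsilon+|\theta|/6$, so $\epsilon\ge|\theta|/(6K)$.

Since $P^*$ also satisfies (M), the adjoint of $I-e^{i\theta}P$ is bounded below as well. Hence $I-e^{i\theta}P$ is invertible, with the stated bound. ∎

Write $p_n(h)=\sqrt{A_n}$. This is a seminorm, and $p_n(h)\le\sqrt n\,\|h\|$. By (2), $p_n(h)\to\sigma(h)$ for every coboundary $h$.

**Proposition 16.** *If (M) holds, then $A=B=\sigma^2$ for every $h\in\mathcal H$.*

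**Proof.** By (2) and (M), every coboundary satisfies
$$\sup_np_n(h)\le L:=(1+\sqrt K)\,\|h\|_* .$$
By density, this bound holds on all of $\mathcal H$. Hence so does the convergence $p_n(h)\to\sigma(h)$, which says that $A=\sigma^2$.

For $h=(I-P)g$, we have
$$B_n=2\langle h,g-P^{n+1}g\rangle-\|h\|^2\to2D(g)-\|h\|^2=\sigma^2 .$$
Each $B_n$ is a quadratic form in $h$. By density, it therefore suffices to prove that $|B_n|\le cL^2$ on $\mathcal H$. Here and below, $c$ denotes constants depending only on $K$.

Let $\nu$ be the symmetric measure on the circle $(-\pi,\pi]$ with $\gamma_k=\int e^{ik\theta}\nu(d\theta)$. Its mass is $\gamma_0\le L^2$. It has no atom at $0$, since $n^2\nu\{0\}\le\mathbf{Var}(S_n)\le nL^2$. Its Poisson integral is $f(z)=2\operatorname{Re}\langle R(z)h,h\rangle-\gamma_0$. For $0<r<1$, summation by parts gives
$$0\le f(r)=(1-r)^2\sum_{n\ge1}r^{n-1}\mathbf{Var}(S_n)\le L^2 .$$

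Also $R(r)h=(1-r)\sum_{n\ge1}r^{n-1}V_n$, and $\|V_n\|=\|\mathbf E[S_n\mid X_0]\|\le L\sqrt n$. Conditioning on $X_{n-1}$ gives the same estimate for $P^*$. By Jensen's inequality,
$$\|R(r)h\|,\ \|R(r)^*h\|\le L(1-r)^{-1/2}.$$

Now let $z=e^{i\theta}$ with $0<|\theta|\le\delta$, and let $r=1-|\theta|$, so that $|z-r|\le2|\theta|$. We have
$$R(z)-R(r)=(z-r)R(z)PR(r),\qquad R'(z)=R(z)PR(z),$$
and all these operators commute. The first identity and Lemma 15 give $\|R(z)h\|,\|R(z)^*h\|\le cL|\theta|^{-1/2}$. Applying both identities to $h$ and pairing with $h$ then gives
$$|f(e^{i\theta})|\le cL^2,\qquad\Big|\frac d{d\theta}f(e^{i\theta})\Big|\le\frac{cL^2}{|\theta|}. \tag{4}$$
Since $R$ is continuous at these boundary points, $\nu$ has density $f(e^{i\theta})/2\pi$ on $0<|\theta|<\delta$.

With $\ell=n+\frac12$, we have
$$B_n=\int\frac{\sin\ell\theta}{\sin(\theta/2)}\,\nu(d\theta).$$
The regions $|\theta|\ge\delta$ and $|\theta|<\min\{\delta,1/\ell\}$ each contribute at most $cL^2$ in absolute value. If $1/\ell<\delta$, put $\psi(\theta)=f(e^{i\theta})/\sin(\theta/2)$. By (4), $|\psi|\le cL^2/\theta$ and $|\psi'|\le cL^2/\theta^2$ on $(0,\delta]$. Integration by parts gives
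$$\Big|\int_{1/\ell}^\delta\psi(\theta)\sin\ell\theta\,d\theta\Big|\le\frac1\ell\Big(|\psi(1/\ell)|+|\psi(\delta)|+\int_{1/\ell}^\delta|\psi'|\Big)\le cL^2 .$$
Negative $\theta$ contribute the same amount, so $|B_n|\le cL^2$. ∎

**Proposition 17.** *If (M) fails, then some $h\in\mathcal H$ has $\liminf A_n<\limsup A_n=\infty$.*

**Proof.** For $h=(I-P)g$, (2) gives $p_n(h)\ge\sqrt{2D_n(g)/n}-\|h\|_*$. So the ratio $\sup_np_n(h)/\|h\|_*$, which is finite for each non-zero coboundary, is unbounded over all of them.

Put $m_0=1$. Given $m_{i-1}$, choose a coboundary $h_i$ with
$$\sup_np_n(h_i)=i,\qquad\|h_i\|_*<4^{-i}m_{i-1}^{-1/2}.$$
Then $p_n(h_i)<4^{-i}$ for $n\le m_{i-1}$. Since $p_n(h_i)\to\sigma(h_i)<4^{-i}$, we can choose $m_i>m_{i-1}$ so that the same bound holds for $n\ge m_i$. It follows that $p_{n_i}(h_i)=i$ for some $n_i$ strictly between $m_{i-1}$ and $m_i$.

The series $h=\sum_ih_i$ converges in $\mathcal H$. By the triangle inequality, $p_{m_i}(h)\le\frac13$ and $p_{n_i}(h)\ge i-\frac13$. ∎

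**Proof of Theorem 3.** Assume (M). For $h\in\mathcal H$, Proposition 16 gives $A=B=\sigma^2$. For $h\in L^2_0\setminus\mathcal H$, Corollary 14 gives $A=\infty$, so $B$ cannot be finite. This proves (ii), (iii) and (iv). If (M) fails, the function in Proposition 17 violates all three. ∎

**Proof of Theorem 7.** By the spectral theorem, $C((I-P)g)=\|d_g\|^2$. Truncating the integrand shows that $C$ is a supremum of continuous functions on $L^2_0$, so it is lower semicontinuous. By Corollary 14, $C(h)\le\sigma^2(h)<\infty$ for $h\in\mathcal H$.

Conversely, suppose $C(h)<\infty$, and consider the coboundaries $h_r=(I-P)R(r)h$. The functions $(1-z)/(1-rz)$ are bounded by $2$ on the disc, and tend to $1$ for $z\ne1$ as $r\uparrow1$. Hence $\|h_r-h\|\to0$ and $C(h_r-h)\to0$. So the $h_r$ are Cauchy in $\mathcal H$. Therefore $h\in\mathcal H$, and $\sigma^2(h)=\lim C(h_r)=C(h)$.

Finally, assume (M), and let $z=\rho e^{i\theta}$ belong to the spectrum of $P$. If $|\theta|\le\delta$, then Lemma 15 gives $|\theta|\le6K(1-\rho)$, so $|1-z|\le(1+6K)(1-\operatorname{Re}z)$. If $\delta<|\theta|\le\pi$, then $1-\operatorname{Re}z\ge1-\cos\delta$. Thus $|1-z|\le\kappa(1-\operatorname{Re}z)$ on the spectrum, for some $\kappa$. The spectral theorem and Cauchy–Schwarz now give (3). The reverse implication is Proposition 6. ∎

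## 7 Proofs of Theorems 9 and 11

Both proofs use the quantity
$$U_n(h)=\big\langle h,(n^{-1}I+I-\bar P)^{-1}h\big\rangle=\sup_{k\ne0}\frac{\langle k,h\rangle^2}{D(k)+\|k\|^2/n}. \tag{5}$$

**Lemma 18.** *For $h\in L^2_0$, we have $\frac12\big(U_n(h)-\|h\|^2\big)\le\bar A_n\le3U_n(h)$.*

**Proof.** The quantities $\bar A_n$ and $U_n(h)$ are the integrals of
$$a(\lambda)=1+2\sum_{k=1}^{n-1}(1-k/n)\lambda^k\qquad\text{and}\qquad b(\lambda)=(n^{-1}+1-\lambda)^{-1}$$
against the spectral measure of $h$ for $\bar P$. For $\lambda<0$, we have $0\le a\le1$ and $\frac13\le b\le1$. For $\lambda\ge0$, we have $a\le\min\{n,2/(1-\lambda)\}\le3b$. Also, with $m=\lfloor n/2\rfloor+1$,
$$a\ge\sum_{k=0}^{m-1}\lambda^k\ge(m^{-1}+1-\lambda)^{-1}\ge b/2.\qquad∎$$

Under the sector condition, (5) and Corollary 14 give $U_n(h)\le\kappa^2\|h\|_*^2/2$ on $\mathcal H$. So $\bar A_n$ is then bounded, as stated in Section 4.

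For the upper bound, assume (M), and define
$$t_l(k,g)=\frac{\langle k,(I-P^l)^2g\rangle}{2l}=\frac{\langle k,(I-P^l)g\rangle}{l}-\frac{\langle k,(I-P^{2l})g\rangle}{2l},$$
$$\Theta_{a,m}=\sum_{j=a}^{a+m-1}t_{2^j}.$$
By (1) and (M), applied to $P^*$ and then to $P$,
$$|t_l(k,g)|\le\sqrt{\frac{KD(k)}{2l}}\;\|(I-P^l)g\|\le K\sqrt{D(k)D(g)}. \tag{6}$$
Let $\Lambda(m)$ be the least constant such that $|\Theta_{a,m}(k,g)|\le\Lambda(m)\sqrt{D(k)D(g)}$ for all $a\ge0$ and all $k,g$. By (6), $\Lambda(m)\le Km$. We improve this by a power of $m$, using an idea from the estimates for Schauder bases in [11] and [15].

**Lemma 19.** *There are $\beta\in(0,1)$ and $c$, depending only on $K$, such that $\Lambda(m)\le cm^\beta$ whenever $m$ is a power of $2$.*

**Proof.** Let $D(k)=D(g)=1$ and $n=2^{a+m}$. Split $g=g'+g''$, where $g''=n^{-1}\sum_{i=0}^{n-1}P^ig$. By (1), convexity and (M),
$$2D(g'')\le\|(I-P)g\|^2+\frac1n\sum_{i=0}^{n-1}\|d_{P^ig}\|^2\le2+\frac{\|g\|^2-\|P^ng\|^2}{n}\le2+2K .$$
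Hence $D(g')$ and $D(g'')$ are both at most $9K$.

Next, $(I-P^l)g''=n^{-1}\sum_{i=0}^{l-1}P^i(I-P^n)g$, which has norm at most $l\sqrt{2K/n}$. Also $\|g'\|\le\sqrt{2Kn}$. So (6) gives
$$|t_l(k,g'')|\le K\sqrt{l/n},\qquad|t_l(k,g')|\le2K\sqrt{n/l}.$$
Summing geometric series,
$$|\Theta_{a,m}(k,g'')|\le3K,\qquad|\Theta_{a+m,m}(k,g')|\le7K. \tag{7}$$

Let $D(\cdot,\cdot)$ be the symmetric bilinear form of $D$. Since $D(g,g')+D(g,g'')=1$, some $w\in\{g',g''\}$ has $D(g,w)\ge\frac12$. With $s=1/(18K)$,
$$D(g-sw)\le1-s+9Ks^2=1-\frac1{36K}=:\eta^2 .$$
Now $\Theta_{a,2m}=\Theta_{a,m}+\Theta_{a+m,m}$. In the summand for which (7) bounds the value at $w$, write $g=(g-sw)+sw$. That summand is at most $\eta\Lambda(m)+1$ in absolute value, and the other is at most $\Lambda(m)$. Therefore
$$\Lambda(2m)\le(1+\eta)\Lambda(m)+1 .$$
Iterating gives the claim, with $\beta=\log_2(1+\eta)<1$. ∎

**Proof of Theorem 9.** Let $m$ be the least power of $2$ with $2^m\ge n$, so that $m\le2\log_2n$. For $h=(I-P)g$, telescoping gives
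$$\langle k,h\rangle=\Theta_{0,m}(k,g)+2^{-m}\langle k,(I-P^{2^m})g\rangle .$$
Hence
$$|\langle k,h\rangle|\le\Big(\Lambda(m)\sqrt{D(k)}+\sqrt{2K/n}\,\|k\|\Big)\sqrt{D(g)} .$$
By (5), $U_n(h)\le\frac12\big(\Lambda(m)^2+2K\big)\|h\|_*^2$. This extends to $\mathcal H$ by density. Lemmas 18 and 19 give the theorem, with $\alpha=2\beta$. ∎

We turn to the lower bound. Given $\alpha\in(0,2)$, fix $\beta\in(\alpha/2,1)$. From now on, $c$ and $c'$ denote positive constants depending only on $\beta$.

We build a diffusion with $N$ planar coordinates, the $j$th of which rotates on the time scale $4^j$. The driving noises are correlated. In a suitable linear function of the coordinates the noises largely cancel, while the effects of the $N$ rotations add up. The correlations come from Babenko's conditional basis. The use of conditional bases to produce operator counterexamples is classical; see e.g. [2].

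For $\xi=(\xi_1,\dots,\xi_N)\in(\mathbf R^2)^N$, put
$$|\xi|_\beta^2=\int_{-\pi}^\pi\Big|\sum_{j=1}^N\xi_je^{ij\theta}\Big|^2|\theta|^\beta\,d\theta .$$
For $0<\beta<1$, the Fourier projections onto intervals of frequencies are uniformly bounded on $L^2(|\theta|^\beta d\theta)$ (Babenko [1]; see also [14]). Hence, uniformly in $N$, $s$ and $j$,
$$\big|(\xi_i\mathbf 1_{i>s})_i\big|_\beta\le c\,|\xi|_\beta,\qquad|\xi_j|\le c\,|\xi|_\beta . \tag{8}$$

Let $\mu_N$ be the standard Gaussian measure on $\mathcal X_N=(\mathbf R^2)^N$. Let $W$ be the Sobolev space of functions in $L^2(\mu_N)$ whose gradient is in $L^2(\mu_N)$. Write $\nabla_j$ for the gradient in $x_j\in\mathbf R^2$, and let
$$v(y)=\frac{(-y^{(2)},\,y^{(1)})}{1+|y|^2},\qquad y\in\mathbf R^2 .$$
For $F\in W$, define
$$Q(F)=\int\big|(2^{-j}\nabla_jF)_j\big|_\beta^2\,d\mu_N,\qquad JF=\sum_{j=1}^N4^{-j}\,v(x_j)\cdot\nabla_jF ,$$
and let $Q(\cdot,\cdot)$ be the symmetric bilinear form of $Q$. We have $|v|\le1$, and $v(y)e^{-|y|^2/2}$ is divergence-free. So $J:W\to L^2(\mu_N)$ is bounded, and $\langle JF,G\rangle=-\langle F,JG\rangle$ on $W$.

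For fixed $N$, the norm $(\|F\|^2+Q(F))^{1/2}$ is equivalent to the Sobolev norm. By the Lax–Milgram theorem, each $g\in L^2(\mu_N)$ determines a unique $P_Ng\in W$ such that
$$\langle F,\,g-P_Ng\rangle=Q(F,P_Ng)+\langle JF,P_Ng\rangle\qquad\text{for all }F\in W. \tag{9}$$
Then $P_N1=1$, and the choice $F=1$ shows that $P_N$ preserves $\mu_N$. If $g\ge0$, the choice $F=(P_Ng)^-$ gives $\langle F,g\rangle+\|F\|^2=-Q(F)$, so $F=0$. Thus $P_N$ is a Markov operator on a Euclidean space, and so is given by a Markov kernel. (It describes the diffusion observed after an exponential time, but only (9) will be used.)

In the next two lemmas, $D_n$ and $D$ refer to $P_N$. The choice $F=P_Ng$ in (9) gives
$$D(g)=\|g-P_Ng\|^2+Q(P_Ng). \tag{10}$$

**Lemma 20.** *For $F\in W$, we have $D_n(F)\le2nQ(F)+4n^2\|JF\|^2$. Moreover, $P_N$ satisfies (M) with a constant independent of $N$.*

**Proof.** Let $F_i=P_N^iF$ and $\Delta=\max_{m\le n}D_m(F)$. By (9),
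$$Q(F_i)=\langle F_i,F_{i-1}-F_i\rangle\le\tfrac12\big(\|F_{i-1}\|^2-\|F_i\|^2\big).$$
With (1), this gives $\sum_{i=1}^nQ(F_i)\le\Delta$. Also by (1), $\|F_i-F\|^2\le2\Delta$ for $i\le n$. Using (9) again, and $\langle JF,F\rangle=0$, we get for $m\le n$
$$D_m(F)=\sum_{i=1}^m\big[Q(F,F_i)+\langle JF,F_i-F\rangle\big]\le\sqrt{nQ(F)\Delta}+n\|JF\|\sqrt{2\Delta}.$$
Taking the maximum over $m$ proves the first claim.

Now let $g\in L^2(\mu_N)$ and $F=P_Ng$. Choose $s\ge0$ with $4^s\le n<4^{s+1}$. Let $\tilde F$ be obtained from $F$ by integrating out all $x_j$ with $j\le s$. By the second bound in (8), $\|\nabla_jF\|^2\le c\,4^jQ(F)$. The Gaussian Poincaré inequality then gives
$$\|F-\tilde F\|^2\le\sum_{j\le\min\{s,N\}}\|\nabla_jF\|^2\le cnQ(F).$$

The gradient $\nabla_j\tilde F$ vanishes for $j\le s$, and is the corresponding average of $\nabla_jF$ for $j>s$. So the first bound in (8) and Jensen's inequality give $Q(\tilde F)\le cQ(F)$. Also
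$$\|J\tilde F\|\le\sum_{j>s}4^{-j}\|\nabla_jF\|\le c\sqrt{Q(F)/n}.$$
By the first claim, $D_n(\tilde F)\le cnQ(F)$.

Finally, $\sqrt{D_n}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$. So by (10),
$$\sqrt{D_n(g)}\le\sqrt2\,\|g-F\|+\sqrt2\,\|F-\tilde F\|+\sqrt{D_n(\tilde F)}\le c\sqrt{nD(g)}.\qquad∎$$

**Lemma 21.** *Let $g_N=\sum_{j=1}^N2^jx_j^{(1)}$ and $k_N=\sum_{j=1}^N2^jx_j^{(2)}$. These are orthogonal and have mean zero. They satisfy*
$$\|g_N\|^2,\ \|k_N\|^2\le c\,4^N,\qquad D(g_N),\ D(k_N)\le cN^{1-\beta},$$
*and, for all large $N$, $\langle k_N,(I-P_N)g_N\rangle\ge c'N$.*

**Proof.** Orthogonality, the means and the norm bounds are immediate. We have $\|Jg_N\|,\|Jk_N\|\le1$, and
$$Q(g_N)=Q(k_N)\le\int_{-\pi}^\pi\min\{N,\pi/|\theta|\}^2\,|\theta|^\beta\,d\theta\le cN^{1-\beta}.$$
Lemma 20 with $n=1$ now gives the bounds on $D$. By (9),
$$\langle k_N,(I-P_N)g_N\rangle=\langle Jk_N,g_N\rangle+Q(k_N,P_Ng_N)+\langle Jk_N,P_Ng_N-g_N\rangle .$$
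The last two terms are $O(N^{1-\beta})$, by (10) and Cauchy–Schwarz. By independence of the coordinates, the first term equals $N\,\mathbf E\big[(Y^{(1)})^2/(1+|Y|^2)\big]$, where $Y$ is standard Gaussian in $\mathbf R^2$. ∎

**Proof of Theorem 11.** Join the kernels $P_N$ into a single ergodic kernel $P$, as in Example 8. Let $K$ be the constant from Lemma 20. For $r=1-\varepsilon_N$ and $g\in L^2(\mu_N)$,
$$\langle g,(I-r^nP_N^n)g\rangle=(1-r^n)\|g\|^2+r^n\langle g,(I-P_N^n)g\rangle\le Kn\,\langle g,(I-rP_N)g\rangle .$$
Together with Remark 1, this gives (M) on each of the orthogonal invariant subspaces of Example 8. Hence $P$ satisfies (M).

Extend $g_N$ and $k_N$ by zero outside $\mathcal X_N$, and multiply them by $\pi(\mathcal X_N)^{-1/2}$. Since $\varepsilon_N=4^{-N}$, the bounds of Lemma 21 then hold for $P$ and $\pi$, with different constants. Put $N_i=2^i$ and
$$h=\sum_{i\ge1}i^{-2}\,N_i^{-(1-\beta)/2}\,(I-P)g_{N_i}.$$
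By Corollary 14, the $i$th term has $\|\cdot\|_*$-norm at most $c\,i^{-2}$. So $h\in\mathcal H$, which means that $h$ has a $\sqrt n$-CLT under $P$.

Given a large $n$, take the largest $i$ with $4^{N_i}\le n$. The terms of $h$ have disjoint supports, so the choice $k=k_{N_i}$ in (5) gives
$$U_n(h)\ge c'\,\frac{i^{-4}\,N_i^{\beta-1}\,N_i^2}{N_i^{1-\beta}}=c'\,i^{-4}N_i^{2\beta}.$$
Here $N_i$ is of order $\log n$, and $i$ is of order $\log\log n$. Since $2\beta>\alpha$, Lemma 18 gives $\bar A_n\ge(\log n)^\alpha$ for all large $n$. In particular $\bar A_n$ is unbounded, so $P$ does not satisfy the sector condition. ∎

## References

[1] K.I. Babenko (1948), On conjugate functions. Dokl. Akad. Nauk SSSR **62**, 157–160.

[2] J.-B. Baillon and Ph. Clément (1991), Examples of unbounded imaginary powers of operators. J. Funct. Anal. **100**, 419–434.

[3] K. Ball (1992), Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. **2**, 137–172.

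[4] P. Billingsley (1961), The Lindeberg–Lévy theorem for martingales. Proc. Amer. Math. Soc. **12**, 788–792.

[5] A. Brown, J.S. Rosenthal, and Q. Zhou (2026), Markov chain CLTs: resolving open problems. arXiv:2609.07819.

[6] X. Chen (1999), Limit theorems for functionals of ergodic Markov chains with general state space. Mem. Amer. Math. Soc. **139**.

[7] C. Cuny and M. Lin (2026), Global central limit theorems for Markov chains with normal transition operators. arXiv:2610.02282.

[8] G. Deligiannidis, M. Peligrad, and S. Utev (2015), Asymptotic variance of stationary reversible and normal Markov processes. Electron. J. Probab. **20**. arXiv:1405.2411.

[9] M.I. Gordin and B.A. Lifšic (1978), The central limit theorem for stationary Markov processes. Soviet Math. Dokl. **19**, 392–394.

[10] M.I. Gordin and B.A. Lifšic (1981), A remark about a Markov process with normal transition operator. Third Vilnius Conference on Probability and Statistics **1**, 147–148.

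[11] V.I. Gurariĭ and N.I. Gurariĭ (1971), Bases in uniformly convex and uniformly smooth Banach spaces. Izv. Akad. Nauk SSSR Ser. Mat. **35**, 210–215.

[12] P. Gustafson (1998), A guided walk Metropolis algorithm. Stat. Comput. **8**, 357–364.

[13] O. Häggström and J.S. Rosenthal (2007), On variance conditions for Markov chain CLTs. Electron. Comm. Probab. **12**, 454–464.

[14] R. Hunt, B. Muckenhoupt, and R. Wheeden (1973), Weighted norm inequalities for the conjugate function and Hilbert transform. Trans. Amer. Math. Soc. **176**, 227–251.

[15] R.C. James (1972), Super-reflexive spaces with bases. Pacific J. Math. **41**, 409–419.

[16] C. Kipnis and S.R.S. Varadhan (1986), Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys. **104**, 1–19.

[17] T. Komorowski, C. Landim, and S. Olla (2012), Fluctuations in Markov Processes. Springer, Heidelberg.

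[18] G.O. Roberts and J.S. Rosenthal (2004), General state space Markov chains and MCMC algorithms. Prob. Surveys **1**, 20–71.

[19] S.R.S. Varadhan (1995), Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. Ann. Inst. H. Poincaré Probab. Statist. **31**, 273–285.

[20] W.B. Wu and M. Woodroofe (2004), Martingale approximations for sums of stationary processes. Ann. Probab. **32**, 1674–1690.
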